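# Approximate Euclidean Near Neighbor Search Reduces to Every Norm of Superlogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurring proposal against the curse of dimensionality is to change the distance function. We show that, in the worst case, no norm is essentially easier than the Euclidean one. Take $n$ points and any norm of dimension $d=\omega(\log n)$. Then $n^{o(1)}$ copies of a data structure for $c$-approximate near neighbor search in this norm solve $(1+o(1))c$-approximate search in Euclidean space. The reduction is randomized and uses one matrix that depends on the norm and on $n$.

Under the non-uniform Strong Exponential Time Hypothesis, exact search with polynomial preprocessing therefore cannot have query time $O(n^{1-\delta})$, for any fixed $\delta>0$, in any norm with $\omega(\log n)\le d\le n^{o(1)}$. The maximum norm shows that the lower limit on $d$ is optimal. We also prove unconditional lower bounds for convex clusters, and for data-independent clusters of any shape, on Gaussian data adapted to the norm. All results rest on a new threshold theorem for exponentially small Gaussian probabilities.

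# Chapter 1: Introduction

Similarity retrieval represents objects as points in a space of many dimensions and compares them by a distance function. Exact index structures tend to become no faster than a sequential scan as the dimension grows [WSB98]. The designer often has some freedom in choosing the distance function, so it is natural to ask whether a good choice avoids this curse of dimensionality.

[AHK01] compare the contrast of different $L_p$-distances. [Sch01] uses convex hulls to bound the cost of all convex cluster shapes at once, and argues that both $L_2$ and $L_1$ fail on uniform data. That report closes with the question of what other distance functions can achieve. It also asks about non-convex clusters.

For particular distances, much is known. [Rub18] shows that the Strong Exponential Time Hypothesis (SETH) forces almost linear query time for every fixed $L_p$, even for $(1+\varepsilon)$-approximate search. [RR06] use norm embeddings to show that $L_2$ is the easiest $L_p$-norm for lattice problems, and [KS20] use such an embedding for near neighbor search in $L_\infty$. On the positive side, [Cha17] answers exact $L_\infty$-queries in dimension $d=b\log n$ in expected time $n^{1-1/O(b\log b)}$, after near-linear preprocessing.

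For a general norm, Dvoretzky's theorem guarantees an almost Euclidean subspace of dimension only about $\log d$. An embedding argument then needs $d$ polynomial in $n$. The closest earlier result is that of [PTV22]: every norm admits a Gaussian vector $g$ with
$$\Pr\big(\|g\|\le(1-\varepsilon)E\|g\|\big)\le2\exp(-d^{\Omega(\varepsilon)}).$$
Inserted into the reduction of Chapter 4, this bound would cover $d\ge(\log n)^{O(1/\varepsilon)}$, and so $d=(\log n)^{\omega(1)}$ as $\varepsilon\to0$. [DNS21] prove sharp thresholds for convex sets at constant probability. [Mou26] characterizes small ball probabilities up to constant factors in the radius. We need exponentially small probabilities and a factor $1+\varepsilon$ in the radius at the same time.

In this paper we treat all norms down to the optimal dimension $\omega(\log n)$. The price is that a near pair stays near only with probability $n^{-o(1)}$, which repetition can repair. The main work is to show that far pairs can then be kept far, except with probability $n^{-3}$.

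Chapter 2 proves this statistical statement. Chapter 3 derives unconditional retrieval costs for cluster indexes. Chapter 4 contains the reduction and its consequence for arbitrary data structures. Chapter 5 lists what remains open.

# Chapter 2: Statistical Analysis of Distances in an Arbitrary Norm

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $A\ge2$, $\ell\ge1$ and*
$$d\ge D(\varepsilon,A)\,\ell,\qquad D(\varepsilon,A)=\exp\!\big(C(\varepsilon^{-9}+\varepsilon^{-1}\ln^2A)\big).$$
*For every norm $\|\cdot\|$ on $\mathbb R^d$ there is a centered nondegenerate Gaussian vector $g$ with*
$$\Pr(\|g\|\le1)\ge e^{-\ell},\qquad \Pr(\|g\|\le1-\varepsilon)\le e^{-A\ell}.$$

The linear dependence of $d$ on $\ell$ is necessary, since the second probability is always at least $(1-\varepsilon)^d$ times the first. The proof takes the rest of this chapter.

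## 2.1 Notation and Tools

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm; Hilbert–Schmidt norm for matrices |
| $\gamma$, $x$ | standard Gaussian measure on $\mathbb R^d$, and a vector with this law |
| $K$, $h_K$ | an origin-symmetric convex body, and $h_K(y)=\max_{z\in K}\langle y,z\rangle$ |
| $\Pi_K(x)$ | the Euclidean nearest point to $x$ in $K$ |
| $Y_K(x)$ | the residual $x-\Pi_K(x)$ |
| $r(K)^2$ | $E\lvert Y_K\rvert^2$ |
| $M(K)$, $\tau(K)$ | the matrix $E[Y_K(x)x^T]$ and its trace |
| $I(\cdot\,;\cdot)$ | mutual information, in nats |

Table 2.1: Notation

We use the following standard facts.

**(F1)** Let $z$ be an independent copy of $x$, and put $x'=\sigma x+\sqrt{1-\sigma^2}\,z$. We call $x,x'$ *$\sigma$-correlated*. The operator $T_\sigma f(x)=E[f(x')\mid x]$ multiplies the Hermite component of degree $k$ by $\sigma^k$. For smooth real functions with bounded derivatives,
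$$\tfrac{d}{d\sigma}E f_1(x)f_2(x')=E\langle\nabla f_1(x),\nabla f_2(x')\rangle .$$

**(F2)** If $f$ is real and $L$-Lipschitz, then $\operatorname{Var}f\le E|\nabla f|^2$. Each of the events $\pm(f-Ef)\ge t$, for $t\ge0$, has probability at most $e^{-t^2/2L^2}$ [Led01].

**(F3)** For such $f$ we have $Ee^{f-Ef}\le Ee^{2|\nabla f|^2}$ [Pis86]. Also, $Ee^{af^2}\le e^{2aEf^2}$ for $0\le a\le1/(4L^2)$ [AMS94].

**(F4)** The quadratic Wasserstein distance satisfies $\mathcal W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ [Tal96].

**(F5)** Let $V$ be a square-integrable random vector and $B_t$ an independent standard Brownian motion. Put $\xi_t=tV+B_t$ and $V_t=E[V\mid\xi_{[0,t]}]$. Then $\xi_t-\int_0^tV_u\,du$ is a standard Brownian motion [LS01], and $I(V;\xi_{[0,t]})=\frac12\int_0^tE|V-V_u|^2du$ [Dun70].

The maps $\Pi_K$ and $Y_K$ are odd, 1-Lipschitz gradients of convex functions. In particular, $Y_K=\nabla F$ with $F=\frac12\operatorname{dist}(\cdot,K)^2$. The Jacobian $H_K$ of $Y_K$ exists almost everywhere, is symmetric, and satisfies $0\preceq H_K\preceq\mathrm{Id}$. Integration by parts gives $M(K)=EH_K$. Since $Y_K$ is an outer normal at $\Pi_K$,
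$$0\le h_K(Y_K)=\langle Y_K,\Pi_K\rangle=\langle Y_K,x\rangle-|Y_K|^2.$$
Convexity gives $\langle Y_K,x\rangle\le F(2x)=2\operatorname{dist}(x,K/2)^2$. Hence
$$r(K)^2\le\tau(K),\qquad Eh_K(Y_K)\le\tau(K),\qquad \tau(K)\le2\,r(K/2)^2.\tag{2.1}$$

## 2.2 A Balanced Position

We first spread the residual evenly over all directions. A related fixed-point normalization of linear Hermite terms, for duality maps, appears in [Fri26].

**Lemma 2.2** *For every $0<\eta<1$, every symmetric convex body $K_0$ has an invertible linear image $K$ with $M(K)=\eta\,\mathrm{Id}$.*

**Proof.** For a symmetric matrix $S$ put $K=e^SK_0$. By dominated convergence, $M(K)$ is continuous in $S$. Choose $R$ such that $K_0$ lies between the Euclidean balls of radii $1/R$ and $R$. Let $v$ be a unit eigenvector of $S$ with eigenvalue $s$, and put $\mu=\langle M(K)v,v\rangle$.

Since $\pm e^sv/R\in K$, we have $|\langle Y_K,v\rangle|\le Re^{-s}h_K(Y_K)\le Re^{-s}|x|^2$. Thus $\mu\le C_0e^{-s}$, with $C_0$ independent of $S$. Also $|\langle\Pi_K,v\rangle|\le Re^s$, so
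$$1-\mu=E\langle\Pi_K,v\rangle\langle x,v\rangle\le Re^s.$$
These two bounds give $s(\eta-\mu)\ge\min(\eta,1-\eta)|s|-C_0-R$.

Summing over an eigenbasis shows that $\operatorname{tr}\big(S(\eta\,\mathrm{Id}-M(K))\big)>0$ on a large sphere of symmetric matrices. By Brouwer's theorem, a continuous vector field that points outward on a sphere has a zero inside it. □

In this position, $\tau(K)$ controls the measure of a slightly enlarged body.

**Lemma 2.3** *If $M(K)=\eta\,\mathrm{Id}$ with $\eta\le1/2$, and $\tau=\eta d$, then $\gamma((1+\varepsilon)K)\ge e^{-140\tau/\varepsilon}$ for $0<\varepsilon\le1/2$.*

**Proof.** Write $Y_K=\eta x+Y'$. The map $Y'$ is odd and has no linear part, so its Hermite degrees are at least 3. Moreover, $E|Y'|^2\le\tau$. By convexity,
$$T_\rho\Pi_K=\rho(1-\eta)x-T_\rho Y'\in K.$$
For $t\ge2$ take $\rho=1/(t(1-\eta))\le2/t$. Then $x-tT_\rho Y'\in tK$, and so $r(tK)^2\le t^2\rho^6\tau\le64\tau/t^4$. The final bound also holds trivially for $1\le t\le2$. By (2.1),
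$$\sum_{j\ge0}\tau(2^jK)\le\tau+\sum_{j\ge1}2^{11}16^{-j}\tau\le140\tau.\tag{2.2}$$

Put $\alpha=\varepsilon/2$ and
$$Z_j=\sum_{i\ge j}(1-\alpha)\alpha^{i-j}\,\Pi_{2^iK}.$$
The map $Z_0$ is Lipschitz and satisfies $|Z_0(x)|\le|x|$. Its values lie in $\frac{1-\alpha}{1-2\alpha}K\subseteq(1+\varepsilon)K$. On each bounded set, all projections with large $i$ are the identity. Hence $Z_0$ is strictly monotone, and therefore injective.

Let $S_j$ be the Jacobian of $Z_j$, and let $H_j=H_{2^jK}$. At almost every point, $0\prec S_j\preceq\mathrm{Id}$, and $S_j=\mathrm{Id}$ for large $j$. We have $S_j=N+\alpha S_{j+1}$ with $N=(1-\alpha)(\mathrm{Id}-H_j)$. Therefore
$$\frac{\det S_j}{\det S_{j+1}}=\det\big(\alpha\,\mathrm{Id}+N^{1/2}S_{j+1}^{-1}N^{1/2}\big)\ge\det\big(\mathrm{Id}-(1-\alpha)H_j\big)\ge\alpha^{\operatorname{tr}H_j}.$$
The last step uses $1-(1-\alpha)u\ge\alpha^u$ on $[0,1]$.

Now change variables by $Z_0$. Using $|Z_0(x)|\le|x|$, Jensen's inequality and (2.2), we get
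$$\gamma((1+\varepsilon)K)\ge E\det S_0\ge\alpha^{140\tau}\ge e^{-140\tau/\varepsilon}.\qquad\square$$

## 2.3 The Shrunken Body

Throughout this section we assume
$$M(K)=\eta\,\mathrm{Id},\quad \tau=\eta d\ge\sqrt\eta,\quad 0<\varepsilon\le\tfrac1{14},\quad\Lambda\ge\varepsilon^{-4},\quad\ln\tfrac1\eta\ge\tfrac{24\Lambda^2}{\varepsilon}.\tag{2.3}$$

The residual $Y_K(x)$ is a linear functional that separates $x$ from $K$. By averaging, we will construct a much shorter functional that separates almost as well on average. This forces $x$ to be far from a slightly smaller copy of $K$.

Put $\rho=1-\varepsilon$ and $V=T_\rho Y_K$. This map is smooth and odd, and it is the gradient of a convex function $\Phi$. Its Jacobian $J=\rho T_\rho H_K$ satisfies $0\preceq J\preceq\mathrm{Id}$ and $EJ=\rho\eta\,\mathrm{Id}$. By (2.1), Jensen's inequality and (F2),
$$E\langle x,V\rangle=\rho\tau,\qquad Eh_K(V)\le\tau,\qquad EVV^T\preceq EJ^2\preceq\eta\,\mathrm{Id}.\tag{2.4}$$
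In particular, $E|V|^2\le\tau$ and $E|J|^2\le\tau$.

Let $z$ have law $\gamma$ and depend on $x$ in any way. Taking expectations in $\Phi(z)\ge\Phi(x)+\langle V(x),z-x\rangle$ gives
$$E\langle z,V(x)\rangle\le\tau.\tag{2.5}$$

The first step shows that independent values of $V$ are almost orthogonal, even in exponential moments.

**Lemma 2.4** *For independent standard Gaussian $x,x'$, the overlap $R=\langle V(x),V(x')\rangle$ satisfies $Ee^{|R|/4}\le\exp(2\eta^{1/4}\tau)$.*

**Proof.** For a unit vector $u$, the symmetry of third derivatives and integration by parts give
$$\partial_uJ(x)=\nabla(Ju)(x)=\frac{\rho^2}{\sqrt{1-\rho^2}}\,E_z\Big[\big(H_K(\rho x+\sqrt{1-\rho^2}\,z)\,u\big)z^T\Big].$$
By Bessel's inequality, $|\partial_uJ|\le\varepsilon^{-1/2}$. So $|J|$ is $\varepsilon^{-1/2}$-Lipschitz.

For fixed $x$, the function $x'\mapsto|J(x)V(x')|$ is 1-Lipschitz. By (2.4), its second moment is at most $\eta|J(x)|^2$. We apply (F3) three times, first in $x$, then in $x'$, and then in $x$ again, using $\eta\le\varepsilon$:
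$$Ee^{R/4}\le Ee^{|J(x)V(x')|^2/8}\le Ee^{\eta|J(x)|^2/4}\le e^{\eta\tau/2}.$$
The law of $R$ is symmetric, and $ER^2\le\eta\tau$ by (2.4). Since $e^{|a|}\le2\cosh a-1+|a|$,
$$Ee^{|R|/4}\le2e^{\eta\tau/2}-1+\sqrt{\eta\tau}\le\exp(\eta\tau+\sqrt{\eta\tau}).$$
Finally, $\tau\ge\sqrt\eta$ gives $\sqrt{\eta\tau}\le\eta^{1/4}\tau$. □

Next we describe $V$ accurately by a label that carries little information. Decompositions by a Gaussian observation are used in the same spirit in [Eld20].

**Lemma 2.5** *Let $x_0$ have law $\gamma$. There are $s\in[e^\Lambda,e^{2\Lambda}]$ and a finite-valued random variable $W$ such that $U=E[V(x_0)\mid W]$ satisfies*
$$I(x_0;W)\le s\tau,\qquad E|V(x_0)-U|^2\le\varepsilon^2\tau/s.$$

**Proof.** Apply (F5) to $V=V(x_0)$, with $B$ independent of $x_0$. Put $\operatorname{err}(t)=E|V-V_t|^2$. For a deterministic function $f$ of bounded support with $\int f^2=1$, the vector
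$$z=\int f\,dB+\int f(t)(V-V_t)\,dt$$
has law $\gamma$ by (F5). Hence (2.5) gives $\int f\cdot\operatorname{err}=E\langle z,V\rangle\le\tau$. It follows that $\int_0^\infty\operatorname{err}(t)^2dt\le\tau^2$.

The integral of $dt/t$ over $[e^{2\Lambda},e^{4\Lambda}]$ is $2\Lambda$. So some $t=s^2$ in this interval has $t\operatorname{err}(t)^2\le\tau^2/(2\Lambda)$, which gives $\operatorname{err}(t)<\varepsilon^2\tau/s$. By (F5) and Cauchy–Schwarz,
$$I(x_0;\xi_{[0,t]})=I(V;\xi_{[0,t]})\le s\tau/2.$$
Let $W$ be a finite quantization of $V_t$. Quantizing does not increase the information. The error is $\operatorname{err}(t)+E|V_t-E[V_t\mid W]|^2$, and the second term can be made arbitrarily small. □

Let $W$ take the value $j$ with probability $\nu_j>0$, and let $u_j$ be the corresponding value of $U$. Put $\beta=s/\varepsilon$. We attach the label to a new Gaussian vector by entropic optimal transport, so that it depends on this vector in an explicit way.

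**Lemma 2.6** *The pair $(x_0,W)$ extends to a triple $(x,x_0,W)$ in which $x$ has law $\gamma$,*
$$E\langle x,V(x_0)\rangle\ge(1-4\varepsilon)\tau,$$
*and, for some numbers $b_j$ and a normalizing function $a$,*
$$\Pr(W=j\mid x)=G_j(x):=\nu_j\exp\big(\beta\langle x,u_j\rangle-b_j-a(x)\big).$$

**Proof.** Choose $b$ to minimize
$$E\ln\sum_j\nu_je^{\beta\langle x,u_j\rangle-b_j}+\sum_j\nu_jb_j.$$
Adding a constant to all $b_j$ changes nothing. When $\min_jb_j=0$, the expression is at least $\min_j\ln\nu_j+\sum_j\nu_jb_j$, so a minimizer exists. Stationarity says that $EG_j(x)=\nu_j$. Thus $G$ defines a pair $(x,W)$ with the correct marginals.

Put $I_0=I(x_0;W)$ and $I_1=I(x;W)$. Then
$$I_1=E[\beta\langle x,U\rangle-b_W-a(x)],\qquad I_0\ge E[\beta\langle x_0,U\rangle-b_W-a(x_0)].$$
The inequality is the nonnegativity of the relative entropy between the two joint laws. Subtracting gives
$$E\langle x,U\rangle-E\langle x_0,U\rangle\ge(I_1-I_0)/\beta.\tag{2.6}$$

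Given $W=j$, couple the conditional laws of $x$ and $x_0$ optimally for $\mathcal W_2$. By (F4) and the triangle inequality through $\gamma$, we have $E|x-x_0|^2\le4(I_0+I_1)$. Hence
$$E\langle x-x_0,V(x_0)-U\rangle\ge-\frac{E|x-x_0|^2}{4\beta}-\beta E|V(x_0)-U|^2\ge-\frac{I_0+I_1}{\beta}-\varepsilon\tau.$$
When we add (2.6), the term $I_1$ cancels:
$$E\langle x-x_0,V(x_0)\rangle\ge-2I_0/\beta-\varepsilon\tau\ge-3\varepsilon\tau.$$
The claim now follows from (2.4). □

The new label is very sensitive to noise in $x$. The proof adapts Latała's interpolation for spin glasses [Tal11], in the way it is used for disorder chaos in [Cha09].

**Lemma 2.7** *The map $\bar u(x)=E[U\mid x]=\sum_jG_j(x)u_j$ satisfies $E|T_\rho\bar u|^2\le e^{-\Lambda}\tau$.*

**Proof.** Let $x,x'$ be $\sigma$-correlated. Given these vectors, draw labels $i_1,i_2$ from $G(x)$ and $j_1,j_2$ from $G(x')$, all independently. The four variables $R_{kl}=\langle u_{i_k},u_{j_l}\rangle$ have the same law. For $\lambda>0$ put
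$$\varphi(\sigma,\lambda)=Ee^{\lambda|R_{11}|}=\sum_{i,j}e^{\lambda|\langle u_i,u_j\rangle|}\,EG_i(x)G_j(x').$$
Since $\nabla G_j=\beta G_j\,(u_j-\bar u)$, fact (F1) gives
$$\partial_\sigma\varphi=\beta^2E\big[e^{\lambda|R_{11}|}(R_{11}-R_{12}-R_{21}+R_{22})\big]\le4\beta^2\,\partial_\lambda\varphi.$$
For the inequality, take expectations in $\lambda(y'-y)e^{\lambda y}\le e^{\lambda y'}-e^{\lambda y}$ with $y=|R_{11}|$ and $y'=|R_{kl}|$.

Consequently, $\varphi(\sigma,\frac14-4\beta^2\sigma)$ is nonincreasing on $[0,\sigma_0]$, where $\sigma_0=1/(32\beta^2)$. At $\sigma=0$, the variable $R_{11}$ is distributed as a conditional expectation of the overlap in Lemma 2.4. Therefore
$$\varphi(\sigma_0,\tfrac18)\le\varphi(0,\tfrac14)\le\exp(2\eta^{1/4}\tau).$$
By Jensen's inequality, at correlation $\sigma_0$,
$$E\langle\bar u(x),\bar u(x')\rangle=ER_{11}\le16\eta^{1/4}\tau\le\eta^{1/8}\tau.$$

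Let $w_k$ be the squared $L^2$-norm of the degree $k$ component of $\bar u$. We have shown that $\sum\sigma_0^kw_k\le\eta^{1/8}\tau$, and we know that $\sum w_k\le E|V|^2\le\tau$. Define $\kappa\in(0,1)$ by $\sigma_0^\kappa=\rho^2$. Since $\sigma_0^{-1/2}\le6\beta\le e^{3\Lambda}$, we have $\kappa\ge\varepsilon/(3\Lambda)$. Hölder's inequality and (2.3) give
$$E|T_\rho\bar u|^2=\sum_k(\sigma_0^kw_k)^\kappa w_k^{1-\kappa}\le\eta^{\kappa/8}\tau\le e^{-\Lambda}\tau.\qquad\square$$

**Lemma 2.8** *Under (2.3), $\gamma((1-6\varepsilon)K)\le\exp\big(\frac12-\frac18\varepsilon^2e^\Lambda\tau\big)$.*

**Proof.** Put $\bar v(x)=E[V(x_0)\mid x]$ and $m=T_\rho\bar v$. Lemma 2.5 gives $E|\bar v-\bar u|^2\le e^{-\Lambda}\tau$. From Lemma 2.7, Lemma 2.6 and Jensen's inequality, respectively, we obtain
$$E|m|^2\le4e^{-\Lambda}\tau,\qquad E\langle x,m\rangle=\rho E\langle x,\bar v\rangle\ge(1-5\varepsilon)\tau,\qquad Eh_K(m)\le\tau.$$
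Let $K'=(1-6\varepsilon)K$. At every point,
$$|m|\operatorname{dist}(x,K')\ge\langle m,x-\Pi_{K'}(x)\rangle\ge\langle m,x\rangle-(1-6\varepsilon)h_K(m).$$
The right side has expectation at least $\varepsilon\tau$. Cauchy–Schwarz gives $r(K')^2\ge\varepsilon^2e^\Lambda\tau/4$.

By (F2), the 1-Lipschitz function $f=\operatorname{dist}(\cdot,K')$ satisfies $(Ef)^2\ge r(K')^2-1$ and $\Pr(f=0)\le e^{-(Ef)^2/2}$. □

## 2.4 The Threshold

**Proof of Theorem 2.1.** Put
$$\varepsilon_1=\frac\varepsilon7,\qquad\tau=\frac{\varepsilon_1\ell}{140},\qquad\eta=\frac\tau d,\qquad\Lambda=\max\big\{\varepsilon_1^{-4},\ \ln(2240A\varepsilon_1^{-3})\big\}.$$
If $C$ is large enough, then $\ln(1/\eta)\ge\ln(d/\ell)\ge24\Lambda^2/\varepsilon_1$. Also $\tau\ge e^{-\Lambda}\ge\sqrt\eta$.

Lemma 2.2 gives a linear image $K=LK_0$ of the unit ball $K_0$ for which (2.3) holds with $\varepsilon_1$. By Lemmas 2.3 and 2.8,
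$$\gamma((1+\varepsilon_1)K)\ge e^{-\ell},\qquad\gamma((1-6\varepsilon_1)K)\le e^{1/2-2A\ell}\le e^{-A\ell}.$$
Take $g=L^{-1}x/(1+\varepsilon_1)$, and note that $(1-\varepsilon)(1+\varepsilon_1)\le1-6\varepsilon_1$. □

# Chapter 3: Retrieval Costs of Cluster Indexes

The results of this chapter need no complexity assumption. Let $p_1,\dots,p_n$ be the data points and $q$ the query, and put $pdist_{nn}=\min_i\|q-p_i\|$. We define $relcost$ as the total size of the scanned clusters, divided by $n$. For clusters of equal size, this is the relative cost of [Sch01].

For a small constant $\varepsilon$, apply Theorem 2.1 with $\ell=\varepsilon\ln n$ and $A=2/\varepsilon$. Choose coordinates in which $g$ has law $\gamma$. The unit ball $K$ then satisfies
$$\gamma(K)\ge n^{-\varepsilon},\qquad\gamma((1-\varepsilon)K)\le n^{-2}.\tag{3.1}$$

## 3.1 Convex Clusters

In the model of [Sch01], a cluster is scanned whenever its region is closer to $q$ than $pdist_{nn}$. Every convex region contains the convex hull of its points, so it is enough to consider convex hulls.

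**Theorem 3.1** *For every $0<\delta<1$ there is $D$ such that every norm of dimension $d\ge D\ln n$ has a Gaussian distribution with the following property. Draw the data and the query independently from it. With probability $1-o(1)$ over the data as $n\to\infty$, every partition into convex clusters of at least two points has $E_q\,relcost\ge n^{-\delta}$.*

**Proof.** Use (3.1) with $\varepsilon=\delta/500$. Put $\psi(y,t)=-\ln\gamma(y+tK)$. By log-concavity, $\psi$ is jointly convex. Cauchy–Schwarz gives $\gamma(X+v)\ge\gamma(X)^2e^{-|v|^2}$ for every measurable set $X$, so
$$\psi(y+v,t)\le2\psi(y,t)+|v|^2.\tag{3.2}$$

Let $0<\sigma\le1$ and $t_\sigma=\sqrt{1+\sigma^2}$. Then $E\gamma(\sigma x+t_\sigma K)=\gamma(K)\ge e^{-\ell}$. So the set of $x$ with $\psi(\sigma x,t_\sigma)\le2\ell$ has measure at least $e^{-2\ell}$. By (F2), the Euclidean distance from $x$ to this set has mean at most $2\sqrt\ell$. It exceeds $2\sqrt\ell+\sqrt{2u}$ with probability at most $e^{-u}$. With (3.2),
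$$\Pr\big(\psi(\sigma x,t_\sigma)>12\ell+4u\big)\le e^{-u}.\tag{3.3}$$

Call a data point $p$ *good* if $\psi(p,\sqrt2)\le16\ell$. The following statements hold with probability $1-o(1)$ over the data.

1. At most $n/4$ points are not good. This follows from (3.3) with $\sigma=1$ and $u=\ell$, and Markov's inequality.
2. Every midpoint $y$ of two distinct data points has $\psi(y,\sqrt{3/2})\le24\ln n$. This follows from (3.3) with $\sigma=1/\sqrt2$ and $u=3\ln n$.
3. $\Pr_q\big(pdist_{nn}\le\sqrt2(1-\varepsilon)\big)\le n^{-1/2}$. This follows from (3.1) and Markov's inequality.

Let $y$ be the midpoint of two good points. By convexity, $\psi(y,\sqrt2)\le16\ell$. Since $(1-8\varepsilon)\sqrt2+8\varepsilon\sqrt{3/2}\le\sqrt2(1-\varepsilon)$, convexity in $t$ gives
$$\psi\big(y,\sqrt2(1-\varepsilon)\big)\le16\ell+192\varepsilon\ln n=208\varepsilon\ln n.$$
So a cluster with two good points is scanned with probability at least $n^{-208\varepsilon}-n^{-1/2}$.

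In each remaining cluster, at least half of the points are not good. These clusters therefore hold at most $n/2$ points in total. Hence $E_q\,relcost\ge\frac12(n^{-208\varepsilon}-n^{-1/2})\ge n^{-\delta}$ for large $n$. □

## 3.2 Clusters of Arbitrary Shape

A *data-independent index* is a possibly random family of pairs $(C_i,Q_i)$ of measurable sets, chosen before the data are seen. Cluster $i$ stores the data points in $C_i$ and is scanned when $q\in Q_i$. Clusters may overlap. We require that, for each data set and query with a unique nearest neighbor, this neighbor is scanned with probability at least $2/3$.

Given (3.1), the hypercontractive argument known for Hamming and Euclidean space (see [ALRW17]) applies to every norm.

**Theorem 3.2** *For all $a\ge1$ and $0<\delta<1$ there is $D$ such that, for large $n$, every norm of dimension $d\ge D\ln n$ has a Gaussian distribution with the following property. Every data-independent index with at most $n^a$ clusters has $E\,relcost\ge n^{-\delta}$ on independent data and queries from this distribution.*

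**Proof.** Use (3.1) with $\varepsilon=\delta/(4+4a)$, and put $\theta=2\varepsilon$. The quantity to bound is $E\,relcost=E\sum_i\gamma(C_i)\gamma(Q_i)$.

As a test of the index, take a query that is $\theta$-correlated with $p_1$. Then $q-p_1$ has the law of $\sqrt{2-2\theta}\,x$, and $\sqrt{2-2\theta}\le\sqrt2(1-\varepsilon)$. By (3.1), $p_1$ is the unique nearest neighbor with probability at least $n^{-\varepsilon}-1/n$. So it is scanned with probability at least $n^{-\varepsilon}/3$.

Gaussian hypercontractivity [Nel73] states that, for fixed sets,
$$\Pr(p_1\in C_i,\ q\in Q_i)\le\big(\gamma(C_i)\gamma(Q_i)\big)^{1/(1+\theta)}.$$
Summing over $i$ and applying Hölder's inequality gives $(n^{-\varepsilon}/3)^{1+\theta}\le n^{a\theta}E\,relcost$. Hence $E\,relcost\ge n^{-\delta/2}/9\ge n^{-\delta}$. □

# Chapter 4: Replacing the Distance Function

We now allow arbitrary data structures. In the *$c$-near neighbor problem*, with $c\ge1$, the query has a data point within distance 1. The structure must return a data point within distance $c$, with probability at least $2/3$ for each fixed data set and query. Exact nearest neighbor search solves the case $c=1$. In the next theorem, arithmetic and Gaussian sampling have unit cost.

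**Theorem 4.1** *Let $0<\varepsilon,\delta\le1/2$, $n\ge e^{1/\delta}$ and $d\ge D(\varepsilon/2,3/\delta)\ln n$. Suppose that some norm on $\mathbb R^d$ has a $c$-near neighbor structure for $n$ points with preprocessing time $P$, space $S$ and query time $Q$. Then, for every $k$, Euclidean $\mathbb R^k$ has a $(1+\varepsilon)c$-near neighbor structure for $n$ points with*

- *preprocessing time $O(n^\delta(P+nkd+kd^2))$,*
- *space $O(n^\delta(S+kd)+nk)$, and*
- *query time $O(n^\delta(Q+kd))$.*

*The preprocessing is given one $d\times d$ matrix, which depends only on the norm and on $n,\varepsilon,\delta$.*

**Proof.** Take $g$ from Theorem 2.1, with $\varepsilon/2$ in place of $\varepsilon$, $\ell=\delta\ln n$ and $A=3/\delta$. The given matrix is a matrix $\Gamma$ with $g=\Gamma x$. Let $G$ be a $d\times k$ matrix whose columns are independent copies of $g$. For every $v\in\mathbb R^k$, the vector $Gv$ has the law of $|v|g$.

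Build the given structure on $Gp_1,\dots,Gp_n$ and query it with $Gq$. Since $1/(1+\varepsilon)\le1-\varepsilon/2$,
$$|q-p|\le1\ \Longrightarrow\ \Pr(\|Gq-Gp\|\le1)\ge n^{-\delta},$$
$$|q-p|>(1+\varepsilon)c\ \Longrightarrow\ \Pr(\|Gq-Gp\|\le c)\le n^{-3}.$$
So with probability at least $n^{-\delta}-n^{-2}\ge n^{-\delta}/2$, the image query has a near point, and every valid answer to it is a valid Euclidean answer. One copy therefore succeeds with probability at least $n^{-\delta}/3$.

Use $\lceil4n^\delta\rceil$ independent copies and check each answer in the Euclidean distance. All copies fail with probability at most $e^{-4/3}<1/3$. □

If $d=\omega(\log n)$, then $\varepsilon$ and $\delta$ may tend to zero. Embeddings that control expansion only for the near pair are due to [IN07]. Embeddings with polynomially small success probability are used in [ANN+17].

For the last result, *non-uniform SETH* is the following statement. For every $\delta>0$ there is a clause width for which satisfiability on $v$ variables has no randomized algorithm with running time $O(2^{(1-\delta)v})$, even with polynomially many bits of advice.

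We now use words and point coordinates of $O(\log n)$ bits. Each norm is written in a basis in which it is within a factor $d^{O(1)}$ of the Euclidean norm. John's theorem always provides such a basis.

**Theorem 4.2** *Assume non-uniform SETH. For all $a\ge1$ and $0<\delta<1$ there are $\varepsilon>0$ and $D$ with the following property. Take any sequence of norms of dimension $D\ln n\le d(n)\le n^{o(1)}$, written in such bases. Then no data structure with preprocessing time $O(n^a)$ answers $(1+\varepsilon)$-approximate nearest neighbor queries in time $O(n^{1-\delta})$. In particular, none answers exact queries in this time.*

**Proof.** We use [Rub18, Theorem 4.1 and Corollary 1.3]. Under SETH, for all $a',\delta'>0$ there is $\varepsilon_0>0$ such that $(1+\varepsilon_0)$-approximate Euclidean nearest neighbor search in $\{0,1\}^k$, with $k=O(\log n)$, cannot have preprocessing time $O(n^{a'})$ and query time $O(n^{1-\delta'})$. That reduction is deterministic. Under our hypothesis it therefore also excludes randomized structures with $(\log n)^{O(1)}$ bits of advice.

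Take $a'=a+2$ and $\delta'=\delta/4$. Choose $\varepsilon\le1/2$ with $(1+\varepsilon)(1+2\varepsilon)\le1+\varepsilon_0$, and put $D=D(\varepsilon/2,6/\delta)$. Suppose a structure as in the statement exists. Restrict it to the first $\lceil D\ln n\rceil$ coordinates, and apply Theorem 4.1 with $c=1+2\varepsilon$ and with $\delta/2$ in place of $\delta$.

We check the precision. Let $\omega=\max_{|v|=1}\|\Gamma v\|$. The set $\{x:\|\Gamma x\|\le1\}$ lies in a slab of half-width $1/\omega$ and has measure at least $n^{-\delta/2}$. Hence $\omega\le n^{\delta/2}$. With high probability, all numbers can therefore be rounded to $O(\log n)$ bits while changing distances by $o(1)$. The gap between $1+\varepsilon$ and $c$ absorbs this error. The rounded matrix $\Gamma$ is advice of $O(\log^3n)$ bits.

Only $k$ nonzero distances occur in $\{0,1\}^k$. Build $O(\log n)$ rescaled near neighbor structures for each of them, and a dictionary for distance zero. Returning the best answer solves the Euclidean problem within the excluded bounds, a contradiction. □

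Theorem 4.2 applies for every $\delta$ once $d=\omega(\log n)$. By [Cha17], the same conclusion is false for $L_\infty$ when $d=b\log n$ with any fixed $b$. So the threshold is optimal for a statement about all norms.

# Chapter 5: Conclusion

We have studied whether a different norm can remove the curse of dimensionality. Above logarithmic dimension, any improvement of the worst-case exponents for any norm carries over to Euclidean search, at essentially the same approximation factor. Under non-uniform SETH this rules out a polynomial speedup of exact search with polynomial preprocessing. For convex clusters, and for polynomially many data-independent clusters, the corresponding bounds are unconditional.

The hard distributions are adapted to the norm, so the results say nothing about a prescribed data distribution. Distance functions that are not norms are not covered, and the unconditional bounds leave data-dependent non-convex clusters open.

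Two technical questions also remain. An efficient construction of the position in Lemma 2.2 would remove the advice from Theorem 4.2. We also do not know whether $D(\varepsilon,A)$ can be made polynomial in $A$ for fixed $\varepsilon$.
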